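# Determinacy of Equilibrium for Almost Every Population, with Concave Utilities or a Smooth Numeraire

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study competitive economies with finitely many types of consumers, a convex constant-returns technology, and an arbitrary commodity space. Each type owns a fixed positive stock of a numeraire. Its utility is either concave, possibly with kinks and flat pieces, or uniformly smooth in the numeraire and otherwise unrestricted. If feasible utilities are bounded and the marginal utility of the numeraire is bounded away from zero, then almost every vector of type sizes has finitely many equilibrium utility profiles. Their mean number has a bound that does not involve the number of goods. If, in addition, the price set is compact and the planner's problem has a saddle-point, then almost everywhere the number of profiles is odd and each moves differentiably with the population. In that case, for a population drawn from a bounded density, all profiles can be located within $\varepsilon$ by solving an expected $O(\log(1/\varepsilon))$ penalized planner's problems. Applications include infinite-horizon economies with limited enforcement, with recursive preferences, and with non-convexities and no lotteries.

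**Keywords:** Determinacy, Envelope theorem, Planner's problems, Recursive contracts, Non-convexities.

**JEL Classification:** C61, C62, C63, D51.

## 1 Introduction

The planner's problem is the standard route to the equilibria of a dynamic economy. With $m$ types of consumers, the method of Negishi (1960) replaces infinitely many market-clearing conditions by $m$ budget equations in the Pareto weights. When these equations are smooth, Sard's theorem shows that they typically have finitely many solutions. This is what justifies comparative statics and numerical work in such models.

Marimon and Werner (2021) show that smoothness fails in many of the models now in use. Binding enforcement constraints, linear utilities and lotteries produce multiple solutions or multipliers, and hence kinks in the planner's value function. At a kink in the weights, the weights do not determine the utilities. Marimon and Werner restore a recursive solution by adding a subgradient, the vector of promised utilities, to the co-state. Their envelope selection condition governs this subgradient after date 0, but its initial value is free. In a market economy the budget constraints must select it. Whether they do so, up to finitely many possibilities, cannot be decided by the smooth theory, because the budget equations are not even single-valued in the weights.

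This paper shows that they do so for almost every *population*, that is, for almost every vector of type sizes. We assume that each type shares a fixed positive stock of a numeraire, that feasible utilities are bounded, and that the marginal utility of the numeraire is bounded away from zero. There are three contributions.

First, we prove generic finiteness of the set of equilibrium utility profiles, in any commodity space (Theorem 1). Each type may be of either of two kinds. A *concave* type needs no differentiability or strict concavity. A *numeraire-smooth* type needs a one-sided curvature bound in the direction of the numeraire, and no convexity or continuity in other directions. An example is $\ln c_0+\beta w(x)$, where $w$ is any bounded function on any set of future plans that contains autarky.

Second, when the price set is compact and the planner's problem has a saddle-point, the generic number of profiles is odd, and every profile persists and moves differentiably with the population (Theorem 2).

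Third, under the same conditions, a subdivision method finds all equilibrium profiles. For a random population with a bounded density, each additional digit of accuracy costs a bounded expected number of penalized planner's problems (Theorem 3).

The proofs rest on two steps. We make the sizes of the types arguments of the planner's value function. By the envelope theorem, the budget constraints then select a subgradient with respect to those sizes, and the commodity space drops out. Next we combine the two parts of the Marimon–Werner co-state, weight and promised utility, into one vector in $\Re^m$. We use their sum for concave types and their difference for numeraire-smooth types. Equilibrium utilities may be a discontinuous and multi-valued function of the population. The population, however, is a Lipschitz function of this vector.

Generic determinacy goes back to Debreu (1970). With finitely many goods, smoothness was weakened by Rader (1973) and by Pascoa and Werlang (1999), who require a bordered Hessian to be non-zero almost everywhere. Blume and Zame (1992) replace smoothness by algebraic assumptions. Mas-Colell (1977) studies regular economies with smooth non-convex preferences. For infinite horizons, Kehoe and Levine (1985), Kehoe, Levine and Romer (1990) and Santos (1992) use smooth Negishi equations. The closest results are those of Shannon (1999) and Shannon and Zame (2002), who obtain Lipschitz Negishi equations. The key assumption of Shannon and Zame is quadratic concavity, which excludes perfect substitutes and non-convex preferences. They redistribute endowments at a fixed population, so our theorem does not contain theirs. It reaches the economies they exclude by using a different parameter. Kubler and Schmedders (2010) compute all equilibria of models given by finitely many polynomial equations.

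Several of our tools are borrowed. The value function is, up to sign, an aggregate benefit function in the sense of Luenberger (1992). Subgradients with respect to participation rates appear in Aubin (1981), and the logarithmic term below recalls Eisenberg and Gale (1959). Parametrizing a subdifferential by the sum of a point and a subgradient is due to Minty (1962). Drusvyatskiy and Lewis (2011) use that device for genericity results in convex optimization.

Section 2 states the general results and gives two examples of their limits. Section 3 applies them to dynamic economies. The proofs for Section 2 are in the appendix.

## 2 The Determinacy Theorem

### 2.1 The economy

The commodity space is a real vector space $L$. The technology is a convex cone $Y\subset L$, and $g\in L$ is the numeraire bundle. The admissible prices form a convex set $\Pi$ of linear functionals on $L$, each satisfying $pg=1$ and $py\le 0$ for all $y\in Y$.

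There is a continuum of consumers of each type $i=1,\dots,m$, with mass $n_i$. The population $n$ lies in $N=[n_-,n_+]^m$, where $0<n_-<n_+$. A consumer of type $i$ chooses a net trade, or *plan*, from a set $Z_i\subset L$ and has utility $u_i:Z_i\to\Re$. Individual endowments and any participation or incentive constraints are built into $Z_i$. In addition, type $i$ owns $B_i>0$ units of the numeraire, divided equally among its members. The stocks $B_i$ are fixed throughout and may be arbitrarily small. We write $\bar B=\sum_iB_i$.

An *allocation* gives each type a probability distribution $\pi_i$ on $Z_i$ with a mean $\bar z_i\in L$, in the sense that $\int pz\,d\pi_i=p\bar z_i$ for every $p\in\Pi$. The distribution records that identical consumers may choose different plans. It is not a lottery. As usual, members of a concave type, defined below, all receive the same plan. An allocation is *feasible* if
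$$\sum_i n_i\bar z_i-\bar Bg\in Y. \tag{1}$$

An *equilibrium* is a price $p\in\Pi$ and a feasible allocation such that $\pi_i$-almost every plan maximizes $u_i$ on $\{z\in Z_i:pz\le B_i/n_i\}$. Budgets bind under A1 below, so production earns zero profit and is optimal. The *profile* $U\in\Re^m$ of an equilibrium lists the maximized utilities. The set of equilibrium profiles is $\mathcal E(n)$.

We impose the following conditions.

**A1.** $0\in Z_i$ and $u_i(0)=0$. If $z\in Z_i$ and $t>0$, then $z+tg\in Z_i$ and $u_i(z+tg)>u_i(z)$.

**A2.** There are a constant $K>0$ and a partition of the types into two sets $C$ and $S$, either of which may be empty, with these properties.

- *Concave types.* For $i\in C$, the set $Z_i$ is convex, $u_i$ is concave, and $u_i\big(z+K(v-u_i(z))g\big)\ge v$ whenever $0\le u_i(z)\le v\le1$.
- *Numeraire-smooth types.* For $i\in S$ and every $z\in Z_i$ with $u_i(z)\ge0$, there is a $K$-Lipschitz function $\tau_z:[0,1]\to\Re$ such that $z+\tau_z(v)g$ is a plan with utility $v$, and $\tau_z(v)-Kv^2/2$ is concave.

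**A3.** For $n\in N$, no feasible allocation gives almost all consumers utility at least $0$ and almost all consumers of some type utility at least $1$.

Assumption A3 bounds the individually rational utilities, and the level 1 is a choice of units. In both parts of A2, $1/K$ is a lower bound on the marginal utility of the numeraire. The second part holds if the amount of numeraire needed to reach utility $v$ from $z$ has first and second derivatives in $v$ bounded uniformly in $z$.

### 2.2 The envelope condition

For $v\in[0,1]$, $U\in[0,1]^m$ and $n\gg0$, define
$$E_i(p,v)=\inf\{pz: z\in Z_i,\ u_i(z)\ge v\},\qquad T(U,n)=\sup_{p\in\Pi}\sum_in_iE_i(p,U_i). \tag{2}$$
The function $T$ is the dual value of a planner's problem: deliver utility $U_i$ to every member of type $i$ with the least amount of numeraire. Under A1–A2, either $T$ is finite everywhere or it is identically $-\infty$. It is convex and homogeneous of degree one in $n$.

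Theorems 2 and 3, but not Theorem 1, require that the planner's problem have a saddle-point.

**A4.** $\Pi$ is compact in the topology of pointwise convergence on $L$, and $T$ is finite. For every $(U,n)\in[0,1]^m\times N$ there is an allocation that gives almost every member of each type $i$ utility at least $U_i$ and satisfies $\sum_in_i\bar z_i-T(U,n)g\in Y$.

**Lemma 1.** *(i) Under A1–A3, every equilibrium for $n\in N$ has a profile $U\in(0,1)^m$, and its price satisfies*
$$E_i(p,U_i)=B_i/n_i\ \text{ for every } i,\qquad T(U,n)=\bar B. \tag{3}$$
*In particular, $T$ is finite and*
$$(B_1/n_1,\dots,B_m/n_m)\in\partial_nT(U,n). \tag{4}$$

*(ii) Under A1–A4, if $(U,n)\in[0,1]^m\times N$ satisfies (4), then $U\in\mathcal E(n)$.*

Condition (4) is an envelope selection at date 0. The marginal cost to the planner of one more member of a type must equal that member's share of the stock.

To study (4), we let the planner choose the population as well as the utilities. Set
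$$\delta=\frac{\min_iB_i}{4n_+^2},\qquad \kappa=2\delta+\frac{K^2}{2\delta}+Kn_+,\qquad \Lambda=\frac{\kappa}{2\delta}.$$
For a vector of *targets* $a\in\Re^m$, let
$$\Psi_a(U,n)=T(U,n)-\sum_iB_i\ln n_i+\frac\kappa2\sum_{i\in C}(U_i-a_i)^2-\frac\kappa2\sum_{i\in S}(U_i-a_i)^2.$$
The *penalized planner's problem* is the saddle-point problem
$$\mathrm{SP}\ \min_{U_C,\,n}\ \max_{U_S}\ \Psi_a(U,n)\qquad\text{s.t. } U\in[0,1]^m,\ n\in N. \tag{5}$$
Let $Q=[-1,2]^m$. Norms on finite-dimensional spaces are Euclidean.

**Proposition 1.** *Suppose that A1–A2 hold and $T$ is finite.*

*(i) Problem (5) is strongly convex in $(U_C,n)$ and strongly concave in $U_S$. Its unique saddle-point $(\hat U(a),\hat n(a))$ is a $\Lambda$-Lipschitz function of $a$.*

*(ii) If $U\in(0,1)^m$, $n\in N$ and $p\in\Pi$ satisfy (3), then $(U,n)=(\hat U(a),\hat n(a))$ for some $a\in Q$.*

*(iii) If $a_i=-1$, then $\hat U_i(a)=0$. If $a_i=2$, then $\hat U_i(a)=1$.*

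The target in (ii) is $a_i=U_i+\nu_i/\kappa$ for $i\in C$ and $a_i=U_i-\nu_i/\kappa$ for $i\in S$. Here $\nu_i$ is the marginal cost of raising $U_i$, that is, the Pareto weight of type $i$. Every equilibrium therefore comes from a solution of the $m$ Lipschitz equations
$$\hat n(a)=n. \tag{6}$$
These replace the Negishi equations.

### 2.3 Main results

**Theorem 1.** *Suppose that A1–A3 hold and every $B_i$ is positive.*

*(i) For Lebesgue almost every $n\in N$, the set $\mathcal E(n)$ is finite.*

*(ii) The number of elements of $\mathcal E(n)$ is at most a measurable function $M(n)$ with $\int_NM(n)\,dn\le(3\Lambda)^m$.*

*(iii) For $0<s\le m$, the populations at which $\mathcal E(n)$ has positive $s$-dimensional Hausdorff measure form a set of Hausdorff dimension at most $m-s$.*

Preferences enter the bound in (ii) only through $K$. The commodity space and the technology do not appear in it.

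**Theorem 2.** *Suppose that A1–A4 hold and every $B_i$ is positive. Then $\mathcal E(n)$ is non-empty for every $n\in\operatorname{int}N$. For almost every $n$, it consists of an odd number of profiles $U^1,\dots,U^J$, and there are matrices $D_1,\dots,D_J$ such that*
$$d_H\Big(\mathcal E(n'),\ \{U^j+D_j(n'-n):1\le j\le J\}\Big)=o(|n'-n|)\quad\text{as } n'\to n, \tag{7}$$
*where $d_H$ is the Hausdorff distance.*

Equation (6) can be solved by the usual exclusion search for Lipschitz maps. Stage $k=0,1,\dots$ examines closed cubes of side $3\cdot2^{-k}$, whose half-diagonal is $r_k=3\sqrt m\,2^{-k-1}$. Stage 0 examines $Q$. For each cube examined at stage $k$:

1. Solve (5) at its centre with error at most $\Lambda r_k$, obtaining $(\tilde U,\tilde n)$.
2. Discard the cube if $|\tilde n-n|>2\Lambda r_k$.
3. Otherwise put $\tilde U$ on a list $\mathcal L_k$, and pass the $2^m$ half-size subcubes to stage $k+1$.

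**Theorem 3.** *Suppose that A1–A4 hold and every $B_i$ is positive.*

*(i) For every $n\in N$, each equilibrium profile is within $2\Lambda r_k$ of $\mathcal L_k$.*

*(ii) For almost every $n$ there is $c(n)<\infty$ with $d_H(\mathcal L_k,\mathcal E(n))\le c(n)2^{-k}$ for all $k$.*

*(iii) If $n$ is drawn from a density on $N$ bounded by $\rho$, the expected number of problems (5) solved through stage $k$ is at most $1+k\rho\,(18\Lambda\sqrt m)^m$.*

Part (iii) counts planner's problems, not the work needed to solve each one. Its constant grows at least exponentially with the number of types.

These results concern utilities. Plans need not be determinate: with linear utility, for instance, the timing of consumption can be arbitrary. Prices of individual goods become determinate if endowments are perturbed as well.

**Corollary 1.** *Suppose that the assumptions of Theorem 1 hold, $L=\ell_\infty$, and $\Pi$ is a norm-bounded set of continuous functionals. Let $p_k$ be the price of the $k$-th unit vector. Give each member of type 1 the additional endowment $h(\eta)=(2^{-k}\eta_k)_{k\ge1}$, where the $\eta_k$ are independent and uniform on $[0,1]$. For almost every $(n,\eta)$, the equilibria with profiles in $(0,1)^m$ give only finitely many pairs $(U,(p_k)_{k\ge1})$.*

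We close the section with two examples. Both satisfy A1–A3 after an affine change of utility units.

**Example 1.** *(Exceptional populations)*

There are two goods and two types, with $g=(1,1)$, $Y=-\Re^2_+$, and prices in the unit simplex. Both types have utility $\min\{c_1,c_2\}$. Individual endowments are $(1,0)$ and $(0,1)$. If $n_1=n_2$, every price $(q,1-q)$ with $0<q<1$ is an equilibrium price, with utilities $q+B_1/n_1$ and $1-q+B_2/n_2$. This is so for every $B$. Hence perturbing the stocks cannot replace perturbing the population. The bound in Theorem 1(iii) is attained here with $m=2$ and $s=1$.

**Example 2.** *(The bound on the mean needs positive stocks)*

Let $B_1=B_2=0$ and $N=[1,2]^2$. A plan is $(c,x)\in\Re^2$, and $g=(1,0)$. Prices are $(1,q)$ with $q\in[0,1]$, and $Y$ consists of the bundles with non-positive value at all these prices. Type 2 has utility $c$ and the constraint $x\ge-1$. At $q>0$ it sells one unit and obtains utility $q$.

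For a small $\epsilon>0$, put
$$W(q)=\epsilon\sum_{k\ge0}2^{-k}\cos(2^kq),\qquad \xi(q)=e^{W(q)},\qquad \lambda(q)=e^{W(q)+q},\qquad V(q)=-\int_0^q\lambda\xi .$$
Type 1 has $Z_1=\Re^2$ and the concave utility
$$u_1(c,x)=\min_{0\le q\le1}\{V(q)+\lambda(q)(c+qx)\}.$$
At price $r$, no affordable plan gives more than $V(r)$. The plan $(-r\xi(r),\xi(r))$ gives exactly $V(r)$ provided that
$$\int_r^q\lambda\xi\le\lambda(q)\xi(r)(q-r)\quad\text{for all } q\in[0,1]. \tag{8}$$

To prove (8), let $[s,t]$ be the interval with endpoints $q\ne r$, and let $h=t-s$. For $y$ uniform on $[s,t]$, put
$$X=2W(y)-W(s)-W(t)+y-(s+t)/2.$$
Then (8) follows from $|\ln\mathbb Ee^X|\le h/2$. The error bound for the trapezoid rule, applied term by term, gives
$$|\mathbb EX|\le\epsilon\sum_k\min\{4\cdot2^{-k},\,2^kh^2\}\le A\epsilon h$$
for an absolute constant $A$. Since $\sum_k\min\{2\cdot2^{-k},h\}=O(\sqrt h)$, we may also take the range of $X$ to have length at most $(1+A\epsilon)\sqrt h$. Jensen's inequality and Hoeffding's lemma give
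$$\mathbb EX\le\ln\mathbb Ee^X\le\mathbb EX+(1+A\epsilon)^2h/8.$$
This proves (8) for small $\epsilon$.

Thus every $q\in(0,1)$ with $\xi(q)=n_2/n_1$ gives an equilibrium, and distinct prices give distinct profiles. The function $W$ has a finite derivative nowhere (Hardy (1916)), so $\xi$ has infinite variation. By Banach's indicatrix theorem, $\int\#\{q:\xi(q)=y\}\,dy=\infty$. Since $\xi$ stays close to 1, the mean number of profiles over $N$ is infinite. The example concerns Theorem 1(ii). It does not decide whether part (i) survives at $B=0$.

## 3 Determinacy in dynamic economies

In this section $N$ and $B\gg0$ are arbitrary. The assumptions are verified after an affine change of utility units.

### 3.1 Limited enforcement and recursive utilities

There is one good at each of countably many date-events. Let $L=\ell_\infty$ and $Y=-\ell_\infty^+$, and let $g=(1,1,\dots)$ be a perpetuity. Let $\Pi$ consist of all positive linear functionals with $pg=1$. It contains the normalized non-negative summable prices, as well as prices with a finitely additive part.

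Type $i$ has a consumption set $X_i\subset\ell_\infty^+$, an individual endowment $e_i\in X_i$, and a lifetime utility $V_i:\ell_\infty^+\to\Re$. Its set of plans is $Z_i=X_i-e_i$.

**P1.** $X_i$ is convex, closed under pointwise limits of bounded sequences, and contains $X_i+tg$ for $t>0$.

**P2.** $V_i$ is concave, non-decreasing, strictly increasing in the direction $g$, and upper semi-continuous along bounded pointwise convergent sequences.

**Corollary 2.** *Under P1–P2, conditions A1–A4 hold, and Theorems 1–3 apply.*

*Proof:* Choose $\bar c$ that bounds all endowments and all feasible consumptions for $n\in N$. Normalize $V_i(e_i)=0$ and $V_i((\bar c+1)g)=1$. Then A1 and A3 hold.

There is $\gamma>0$ such that $V_i(c+(\bar c+2)g)\ge1+\gamma$ for all $i$ and $c\ge0$. If $V_i(c)\le1$, concavity gives $V_i(c+tg)\ge V_i(c)+t\gamma/(\bar c+2)$ for $0\le t\le\bar c+2$. For larger $t$ the utility exceeds 1. So A2 holds with all types concave and $K=(\bar c+2)/\gamma$.

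The set $\Pi$ is compact by Alaoglu's theorem. Fix $(U,n)$ and consider the convex set
$$G=\Big\{\sum_in_iz_i:\ z_i\in Z_i,\ u_i(z_i)\ge U_i\Big\}+\ell_\infty^+ .$$
The number $t^*=\inf\{t:tg\in G\}$ is finite. It is attained, because minimizing sequences of plans are bounded and have pointwise convergent subsequences. Clearly $T(U,n)\le t^*$. The set $G$ has interior points, and $t^*g$ is not one of them. A functional supporting $G$ at $t^*g$ is positive and can be normalized to lie in $\Pi$. Hence $T(U,n)\ge t^*$, which proves A4. □

Condition P2 holds for discounted expected utility with any continuous, strictly increasing, concave period utility on $\Re_+$. It also holds for the recursive utilities of Lucas and Stokey (1984) under conditions R2–R3 of Marimon and Werner (2021). With such utilities, P1 holds when $X_i$ is defined by participation constraints at every date-event, as in Kehoe and Levine (1993), provided that the outside options are fixed and no better than autarky.

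In these economies the profile $U$ is the vector of initial promises, which is the date-0 subgradient in the Marimon–Werner co-state. For almost every population, markets leave only finitely many choices for it, even when the Pareto frontier is flat.

Two other uses of the concave case are immediate. With the lotteries of Prescott and Townsend (1984), expected utility and incentive constraints are linear in the lottery. The highest utility attainable from a given expected net trade is then concave, and Theorem 1 applies whenever the remaining requirements in A1–A3 hold. With concave homothetic preferences on a cone, type $i$ acts as one consumer with endowment $n_ie_i+B_ig$. The theorems then describe an economy of $m$ consumers for almost every scaling of the endowments $e_i$.

### 3.2 Non-convex plans without lotteries

Now let $L=\Re\times L'$, where $L'$ is any vector space. The first coordinate is date-0 consumption, which is the numeraire. We assume that $\Pi$ contains the projection on this coordinate, so the date-0 good cannot be produced.

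Type $i$ has a date-0 endowment $e_i>0$. A member chooses consumption $c>0$ and a plan $x\in X_i\subset L'$ for all other trades. Her net trade is $(c-e_i,x)$ and her utility is $F_i(c,w_i(x))$.

**R1.** $0\in X_i$, and $w_i$ maps $X_i$ into a compact interval $I$.

**R2.** $F_i$ and its first two partial derivatives in $c$ are continuous on $(0,\infty)\times I$. Moreover $\partial_cF_i>0$, and $F_i(\cdot,w)$ has range $\Re$ for every $w\in I$.

The aggregator $\ln c+\beta w$ satisfies R2. Condition R1 allows indivisible labour, fixed adjustment costs, habits, discontinuous payoffs and non-convex forward-looking constraints.

**Corollary 3.** *Under R1–R2, conditions A1–A3 hold, and Theorem 1 applies. Theorems 2 and 3 apply as well if, in addition:*

- *$L'=\ell_\infty$, each $X_i$ is bounded and closed under pointwise convergence, and each $w_i$ is continuous under pointwise convergence;*
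- *$\Pi=\{(1,q):0\le q\le\bar q\}$ for some $\bar q\in\ell_1^+$, and $Y=\{y:py\le0\text{ for all }p\in\Pi\}$.*

The last condition says that disposal is free and that good $k$ can be produced from $\bar q_k$ units of the date-0 good.

*Proof:* Feasibility bounds the mean date-0 consumption of every type by some $\bar c\ge\max_ie_i$. Normalize utility so that autarky gives 0 and $\max_{w\in I}F_i(\bar c,w)<1$. A consumer with utility at least 1 must consume more than $\bar c$. Hence A1 and A3 hold.

Define $c_i(v,w)$ by $F_i(c_i(v,w),w)=v$. It is continuous on $[0,1]\times I$, so its values lie in a compact subset of $(0,\infty)$. Its first two derivatives in $v$ are $1/\partial_cF_i$ and $-\partial_c^2F_i/(\partial_cF_i)^3$, which are therefore bounded. So A2 holds with all types numeraire-smooth and $\tau_z(v)=c_i(v,w_i(x))-c$.

Under the additional conditions, $\Pi$ is norm compact and $X_i$ is compact and metrizable. Put $z_i(x)=(c_i(U_i,w_i(x))-e_i,\,x)$. Then $pz_i(x)$ is jointly continuous, and
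$$T(U,n)=\max_{p\in\Pi}\ \min_{\pi}\ \sum_in_i\int pz_i(x)\,d\pi_i(x),$$
where $\pi_i$ ranges over the Borel probabilities on $X_i$. By the minimax theorem, one $\pi$ makes the sum at most $T(U,n)$ for all $p\in\Pi$. Its coordinatewise means give the allocation required in A4. □

## 4 Conclusions

Kinks in the planner's value function do not prevent determinacy, and neither do non-convexities when utility is smooth in the numeraire. Under A1–A3, with a fixed positive stock of the numeraire for each type, the $m$ type sizes are enough parameters to make the set of equilibrium utility profiles generically finite, however many goods there are. The co-state that keeps recursive solutions consistent over time also supplies the coordinates in which the equilibrium conditions are Lipschitz.

The argument uses finitely many types and a single budget constraint for each consumer. It does not cover incomplete markets, distorting taxes, or outside options that depend on prices.

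## References

J.-P. Aubin (1981), "Cooperative Fuzzy Games," *Mathematics of Operations Research*, 6, 1–13.

L. Blume and W. Zame (1992), "The Algebraic Geometry of Competitive Equilibrium," in *Economic Theory and International Trade*, Springer.

G. Debreu (1970), "Economies with a Finite Set of Equilibria," *Econometrica*, 38, 387–392.

D. Drusvyatskiy and A. Lewis (2011), "Generic Nondegeneracy in Convex Optimization," *Proceedings of the American Mathematical Society*, 139, 2519–2527.

E. Eisenberg and D. Gale (1959), "Consensus of Subjective Probabilities: The Pari-Mutuel Method," *Annals of Mathematical Statistics*, 30, 165–168.

H. Federer (1969), *Geometric Measure Theory*, Springer.

G. H. Hardy (1916), "Weierstrass's Non-Differentiable Function," *Transactions of the American Mathematical Society*, 17, 301–325.

T. Kehoe and D. Levine (1985), "Comparative Statics and Perfect Foresight in Infinite Horizon Economies," *Econometrica*, 53, 433–453.

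T. Kehoe and D. Levine (1993), "Debt-Constrained Asset Markets," *Review of Economic Studies*, 60, 865–888.

T. Kehoe, D. Levine and P. Romer (1990), "Determinacy of Equilibria in Dynamic Models with Finitely Many Consumers," *Journal of Economic Theory*, 50, 1–21.

F. Kubler and K. Schmedders (2010), "Tackling Multiplicity of Equilibria with Gröbner Bases," *Operations Research*, 58, 1037–1050.

R. E. Lucas and N. Stokey (1984), "Optimal Growth with Many Consumers," *Journal of Economic Theory*, 32, 139–171.

D. Luenberger (1992), "Benefit Functions and Duality," *Journal of Mathematical Economics*, 21, 461–481.

R. Marimon and J. Werner (2021), "The Envelope Theorem, Euler and Bellman Equations, without Differentiability," *Journal of Economic Theory*, 196.

A. Mas-Colell (1977), "Regular, Nonconvex Economies," *Econometrica*, 45, 1387–1407.

G. Minty (1962), "Monotone (Nonlinear) Operators in Hilbert Space," *Duke Mathematical Journal*, 29, 341–346.

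T. Negishi (1960), "Welfare Economics and Existence of an Equilibrium for a Competitive Economy," *Metroeconomica*, 12, 92–97.

M. Pascoa and S. Werlang (1999), "Determinacy of Equilibria in Nonsmooth Economies," *Journal of Mathematical Economics*, 32, 289–302.

E. Prescott and R. Townsend (1984), "Pareto Optima and Competitive Equilibria with Adverse Selection and Moral Hazard," *Econometrica*, 52, 21–45.

T. Rader (1973), "Nice Demand Functions," *Econometrica*, 41, 913–935.

M. Santos (1992), "Differentiability and Comparative Analysis in Discrete-Time Infinite-Horizon Optimization," *Journal of Economic Theory*, 57, 222–229.

C. Shannon (1999), "Determinacy of Competitive Equilibria in Economies with Many Commodities," *Economic Theory*, 14, 29–87.

C. Shannon and W. Zame (2002), "Quadratic Concavity and Determinacy of Equilibrium," *Econometrica*, 70, 631–662.

## Appendix

## A The envelope condition and the penalized problem

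**Lemma 2.** *Under A1–A2:*

*(i) $E_i(\cdot,v)$ is concave and upper semi-continuous under pointwise convergence, and $E_i(p,0)\le0$.*

*(ii) $E_i(p,v)\le E_i(p,v')\le E_i(p,v)+K(v'-v)$ for $0\le v\le v'\le1$.*

*(iii) For $i\in C$, $E_i(p,\cdot)$ is convex.*

*(iv) For $i\in S$, $E_i(p,v)-Kv^2/2$ is jointly concave in $(p,v)$.*

*Proof:* Part (i) holds because $E_i(\cdot,v)$ is an infimum of continuous linear functions and $0\in Z_i$. The first inequality in (ii) is immediate.

Let $i\in C$. A plan with utility in $[v,v')$ reaches $v'$ after adding at most $K(v'-v)$ units of the numeraire, which gives (ii). Convex combinations of plans give (iii).

Let $i\in S$. By A1, $\tau_z(v)\le0$ when $u_i(z)\ge v$. Since $z+\tau_z(v)g$ always has utility $v$,
$$E_i(p,v)=\inf\{pz+\tau_z(v):z\in Z_i,\ u_i(z)\ge0\}.$$
The set over which this infimum is taken does not depend on $(p,v)$. Parts (ii) and (iv) now follow from the properties of $\tau_z$. □

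By Lemma 2, $E_i\le K$, and $E_i(p,\cdot)$ is either finite or identically $-\infty$. Let $\Pi_0$ be the convex set of prices at which all the $E_i$ are finite. Then $T$ is finite exactly when $\Pi_0\ne\emptyset$, and the supremum in (2) may be taken over $\Pi_0$. In that case $T$ is non-decreasing and $Kn_i$-Lipschitz in $U_i$. It is also convex in $n\gg0$, and so it is jointly continuous.

**Proof of Lemma 1:** Write $\theta_i=B_i/n_i$.

(i) The plan $\theta_ig$ is affordable, so $U_i>0$. Then A3 gives $U_i<1$. A plan with $u_i(z)\ge U_i$ costs at least $\theta_i$, since otherwise adding some numeraire would give an affordable plan with utility above $U_i$. The chosen plans cost at most $\theta_i$. Hence $E_i(p,U_i)=\theta_i$.

For any $p'\in\Pi$, feasibility gives
$$\sum_in_iE_i(p',U_i)\le\sum_in_ip'\bar z_i\le\bar B.$$
This proves (3). Finally $T(U,n')\ge\theta n'$ for all $n'\gg0$, with equality at $n$. This proves (4).

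(ii) Homogeneity and (4) give $T(U,n)=\theta n=\bar B$ and $T(U,n')\ge\theta n'$ for all $n'\gg0$. Consider
$$H=\{d\in\Re^m:\text{ for some }p\in\Pi_0,\ d_i\le E_i(p,U_i)\text{ for all }i\}.$$
By Lemma 2 and compactness of $\Pi$, this set is non-empty, convex, closed and bounded above.

Suppose that $\theta\notin H$. Strict separation gives $n'\ge0$ with $\theta n'>\sup_{d\in H}dn'$. Because $H$ is bounded above, the inequality survives a small increase in every coordinate of $n'$. We then have $n'\gg0$ and $\theta n'>T(U,n')$, a contradiction. So some $p$ has $E_i(p,U_i)\ge\theta_i$ for all $i$. Since $T(U,n)=\theta n$, all these inequalities are equalities.

The allocation in A4 is feasible. Almost every plan it assigns to type $i$ costs at least $\theta_i$ at $p$, and the total cost is at most $\theta n$. So almost every such plan costs exactly $\theta_i$.

It remains to show that $u_i(z)>U_i$ implies $pz>\theta_i$. For $i\in C$, we have $u_i(tz)\ge U_i$ for some $t\in(0,1)$, so $t\,pz\ge\theta_i>0$. For $i\in S$, we have $\tau_z(U_i)<0$ and $pz+\tau_z(U_i)\ge\theta_i$. Thus the assigned plans are optimal and have utility exactly $U_i$. □

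**Proof of Proposition 1:** Write $y=(U_C,n)$ and $x=U_S$. Let $\Delta$ denote a primed variable minus the unprimed one. For $p\in\Pi_0$, let $\Psi_{a,p}$ be $\Psi_a$ with $T$ replaced by $\sum_in_iE_i(p,U_i)$, so that $\Psi_a=\sup_p\Psi_{a,p}$.

*Convexity in $y$.* Fix $p$, $y$ and $x$. For $i\in C$, choose a subgradient $\mu_i\in[0,K]$ of $E_i(p,\cdot)$ at $U_i$, relative to $[0,1]$. Then
$$\begin{aligned}
n_i'E_i(p,U_i')-n_iE_i(p,U_i)&\ge E_i(p,U_i)\Delta n_i+n_i'\mu_i\Delta U_i\\
&\ge E_i(p,U_i)\Delta n_i+n_i\mu_i\Delta U_i-\delta(\Delta n_i)^2-\frac{K^2}{4\delta}(\Delta U_i)^2 .
\end{aligned}$$
For every $i$, Taylor's theorem gives
$$-B_i\ln n_i'+B_i\ln n_i\ge-\frac{B_i}{n_i}\Delta n_i+2\delta(\Delta n_i)^2 .$$
Since $\kappa/2\ge\delta+K^2/(4\delta)$, summation yields
$$\begin{aligned}
\Psi_{a,p}(y',x)-\Psi_{a,p}(y,x)\ \ge\ &\sum_i\Big[E_i(p,U_i)-\frac{B_i}{n_i}\Big]\Delta n_i\\
&+\sum_{i\in C}\big[n_i\mu_i+\kappa(U_i-a_i)\big]\Delta U_i+\delta|\Delta y|^2 .
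\end{aligned} \tag{9}$$
Thus $\Psi_{a,p}-\delta|y|^2$ has a supporting affine function at every $y$, and so it is convex in $y$. The same holds for its supremum over $p$, which is $\Psi_a-\delta|y|^2$.

*Concavity in $x$.* Fix $y$. By Lemma 2(i) and (iv),
$$\sum_in_iE_i(p,U_i)-\frac K2\sum_{i\in S}n_iU_i^2$$
is jointly concave in $(p,x)$. Its supremum over the convex set $\Pi_0$ is therefore concave in $x$. Since $\kappa\ge2\delta+Kn_+$, the function $\Psi_a+\delta|x|^2$ is concave in $x$.

(i) The function $\Psi_a$ is continuous and strongly convex-concave on a product of compact convex sets. It therefore has a unique saddle-point. Let $(y,x)$ and $(y',x')$ be the saddle-points for $a$ and $a'$. Strong convexity and concavity give
$$\Psi_a(y',x)-\Psi_a(y,x')\ge\delta\big(|\Delta y|^2+|\Delta x|^2\big),$$
$$\Psi_{a'}(y,x')-\Psi_{a'}(y',x)\ge\delta\big(|\Delta y|^2+|\Delta x|^2\big).$$
When these are added, only the products of targets and utilities remain on the left. We obtain
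$$\kappa\,\Delta a\cdot\Delta U\ge2\delta\big(|\Delta U|^2+|\Delta n|^2\big).$$
The Cauchy–Schwarz inequality gives $|(\Delta U,\Delta n)|\le\Lambda|\Delta a|$.

(ii) Use the given price $p$ in (9). For $i\in C$, put $\nu_i=n_i\mu_i$ and $a_i=U_i+\nu_i/\kappa$. By (3), both sums in (9) vanish, so $y$ minimizes $\Psi_{a,p}(\cdot,x)$, whatever $a_S$ is. Also by (3), $\Psi_a=\Psi_{a,p}$ at $(y,x)$. Since $\Psi_a\ge\Psi_{a,p}$ everywhere, $y$ minimizes $\Psi_a(\cdot,x)$.

The function $x'\mapsto T((U_C,x'),n)-\frac\kappa2|x'-x|^2$ is concave. It has a supergradient $\nu_S$ at the interior point $x$. Monotonicity and the Lipschitz bound on $T$ give $0\le\nu_i\le Kn_+$ for $i\in S$. Put $a_S=x-\nu_S/\kappa$. Up to a constant, $\Psi_a(y,x')$ is this concave function minus $\nu_S\cdot x'$. So $x$ maximizes $\Psi_a(y,\cdot)$.

Hence $(y,x)$ is the saddle-point for $a$. Since $0\le\nu_i\le Kn_+<\kappa$ for all $i$, we have $a\in Q$.

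(iii) If $a_i\in\{-1,2\}$, the penalty on $U_i$ has slope at least $\kappa$ in absolute value throughout $[0,1]$. This exceeds the Lipschitz constant of $T$ in $U_i$. So the player who chooses $U_i$ takes the endpoint nearest to $a_i$. □

## B Proofs of the main results

We use three standard facts about a $\Lambda$-Lipschitz map $f:\Re^m\to\Re^m$; see Federer (1969, 2.10.25, 3.1.6 and 3.2.3). Hausdorff measure is denoted by $\mathcal H^s$.

**F1.** The function $n\mapsto\#(Q\cap f^{-1}(n))$ is measurable, and its integral is at most $\Lambda^m\operatorname{vol}(Q)$.

**F2.** The map $f$ is differentiable almost everywhere. It sends null sets, and the set where $\det Df=0$, to null sets.

**F3.** For $0<s\le m$, the upper integral $\int^*\mathcal H^s(Q\cap f^{-1}(n))\,d\mathcal H^{m-s}(n)$ is finite.

Let $A(n)=\{a\in Q:\hat n(a)=n\}$.

**Proof of Theorem 1:** If $T\equiv-\infty$, Lemma 1(i) shows that there are no equilibria. Otherwise Lemma 1(i) and Proposition 1(ii) give
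$$\mathcal E(n)\subset\hat U(A(n)). \tag{10}$$
Parts (i) and (ii) follow from F1, with $M(n)=\#A(n)$ and $\operatorname{vol}(Q)=3^m$.

Since $\hat U$ is Lipschitz, $\mathcal H^s(\mathcal E(n))>0$ implies $\mathcal H^s(A(n))>0$. By F3, each set $\{n:\mathcal H^s(A(n))>1/j\}$ has finite $\mathcal H^{m-s}$ measure. Their union over $j$ has dimension at most $m-s$, which proves (iii). □

**Proof of Theorem 2:** Let $n\in\operatorname{int}N$. If $\hat n(a)=n$, the first-order condition for the population in (5) is (4). By Lemma 1(ii) and (10),
$$\mathcal E(n)=\hat U(A(n)). \tag{11}$$
Equilibrium profiles lie in $(0,1)^m$. So Proposition 1(iii) shows that $A(n)$ does not meet the boundary $\partial Q$.

*Step 1: the map $a\mapsto n-\hat n(a)$ has degree one on $Q$.* Fix $a\in\partial Q$. Let $d$ be a subgradient at $n$ of the convex function
$$\phi(n')=T(\hat U(a),n')-\sum_iB_i\ln n_i'.$$
We claim that

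(a) $d\cdot(n-\hat n(a))>0$;

(b) $d_i<0$ whenever $a_i=-1$;

(c) $d\cdot n>0$ whenever some $a_i=2$.

Property (a) holds because $\hat n(a)\ne n$ is the unique minimizer of $\phi$ on $N$. In case (b), $\hat U_i(a)=0$ and $E_i(p,0)\le0$ for all $p$. Thus $T$ is non-increasing in $n_i$, and $d_i\le-B_i/n_i$. In case (c), $\hat U_i(a)=1$, and homogeneity gives $d\cdot n=T(\hat U(a),n)-\bar B$. If this were not positive, we could take the allocation in A4 and hand out the unused numeraire. The result would be a feasible allocation that contradicts A3.

Conditions (a)–(c) are convex in $d$. A vector that satisfies them at $a$ also does so at nearby points of $\partial Q$. A partition of unity therefore gives a continuous field $d(a)$ on $\partial Q$ that satisfies them.

By (a), the straight-line homotopy from $n-\hat n(a)$ to $d(a)$ has no zero on $\partial Q$. For small $\epsilon>0$, the field $a+(1-\epsilon)(1,\dots,1)$ satisfies (b) and (c). Every boundary point falls under (b) or (c), so the straight-line homotopy from $d(a)$ to this field has no zero either. The last field is a translation with its zero inside $Q$, and has degree one. This proves the step. In particular $A(n)$ is non-empty, and so is $\mathcal E(n)$.

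*Step 2: oddness.* Call $n$ *regular* if, at every $a\in A(n)$, the map $(\hat U,\hat n)$ is differentiable and $D\hat n(a)$ is invertible. By F2, almost every $n$ is regular.

For regular $n$, each point of the compact set $A(n)$ is isolated and has local degree $\pm1$. By Step 1, $A(n)=\{a^1,\dots,a^J\}$ with $J$ odd. The saddle-point inequalities for a given $(U,n)$ are affine in $a$, so the targets in $Q$ that produce $(U,n)$ form a convex set. A finite convex set has at most one point. Hence the profiles $U^j=\hat U(a^j)$ are distinct, and by (11) they make up $\mathcal E(n)$.

*Step 3: comparative statics.* Let $n$ be regular and let $n'\to n$. By compactness, every point of $A(n')$ is close to some $a^j$. Since the local degrees are non-zero, every $a^j$ is close to some point of $A(n')$. Whenever $a'\in A(n')$ tends to $a^j$, differentiability and invertibility give
$$a'-a^j=D\hat n(a^j)^{-1}(n'-n)+o(|n'-n|).$$
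Together with (11), this proves (7) with $D_j=D\hat U(a^j)\,D\hat n(a^j)^{-1}$. □

**Proof of Theorem 3:** (i) Suppose that a stage-$k$ cube with centre $a^0$ contains a point $a\in A(n)$. The exact saddle-point at $a^0$ is within $\Lambda r_k$ of $(\hat U(a),n)$, so the computed one is within $2\Lambda r_k$. The cube is therefore retained, as were all its ancestors, and $|\tilde U-\hat U(a)|\le2\Lambda r_k$. Now apply (10).

(ii) The centre $a^0$ of any cube retained at stage $k$ satisfies
$$|\hat n(a^0)-n|\le3\Lambda r_k. \tag{12}$$
For regular $n$ there is $\gamma>0$ such that $|\hat n(a)-n|\ge\gamma\operatorname{dist}(a,A(n))$ on $Q$. This holds near the finitely many points of $A(n)$ because the derivatives there are invertible, and elsewhere by compactness. So $a^0$ is within $3\Lambda r_k/\gamma$ of $A(n)$. By (11), $\tilde U$ is within $(\Lambda+3\Lambda^2/\gamma)r_k$ of $\mathcal E(n)$. With (i), this proves (ii).

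(iii) There are $2^{km}$ possible cubes at stage $k$. The function $\hat n$ does not depend on the population drawn. So for each cube, (12) has probability at most $\rho(6\Lambda r_k)^m$. The expected number retained at stage $k$ is at most
$$2^{km}\rho\,(6\Lambda r_k)^m=\rho\,(9\Lambda\sqrt m)^m .$$
Each retained cube creates $2^m$ problems at the next stage. Summing over the stages proves (iii). □

**Proof of Corollary 1:** The extra endowment adds $ph(\eta)$ to the budget of type 1, and $n_1h(\eta)$ to resources. As in Lemma 1(i), an equilibrium with $U\in(0,1)^m$ satisfies (3) once $E_1(p,v)$ is replaced, there and in (2), by $E_1(p,v)-ph(\eta)$.

Fix $k$ and all $\eta_j$ with $j\ne k$. In problem (5), treat $\eta_k\in[0,1]$ as one more minimizing variable, with penalty $\frac\kappa2(\eta_k-a_0)^2$. The new term $-n_1ph(\eta)$ is linear in $p$, so concavity in $U_S$ is unaffected. In (9) it adds the cross term $-2^{-k}p_k\Delta n_1\Delta\eta_k$, whose coefficient is bounded on $\Pi$. Bound each cross term involving $\Delta n_1$ by $\frac\delta2(\Delta n_1)^2$ plus a constant times the square of the other increment. With a larger $\kappa$, the proof of Proposition 1(i)–(ii) then goes through.

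It follows that $(U,n,\eta_k)$ is a Lipschitz function of $(a,a_0)\in\Re^{m+1}$. Moreover, every solution $(p,U)$ of (3) with $U\in(0,1)^m$ is produced by a target in a fixed compact cube, with
$$a_0=\eta_k-n_12^{-k}p_k/\kappa .$$
Apply F1 in dimension $m+1$ to the map $(a,a_0)\mapsto(n,\eta_k)$. For almost every $(n,\eta_k)$, these solutions give only finitely many pairs $(U,p_k)$.

For a given $U$, the prices that satisfy (3) form a convex set. Indeed, concavity gives $E_i\ge B_i/n_i$ at a mixture of two of them, and $T=\bar B$ forces equality. So the finite set of values of $p_k$ associated with $U$ is a single point.

The saddle-point is jointly continuous in the targets and the remaining $\eta_j$, with the product topology. For a continuous map between compact metric spaces, the points with infinitely many preimages form a Borel set. Fubini's theorem therefore gives the conclusion above for almost every $(n,\eta)$. Taking the union of the exceptional sets over $k$ completes the proof. □
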